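# The Exact Failure Exponent of Distributed Compressed Sensing with Bernoulli Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $K$ sensors takes $M$ Bernoulli measurements of a positive signal of length $N$, and the signals share a support of size $S$. Golbabaee and Vandergheynst bounded the failure probability of Thresholding by $N\exp(-\gamma MK/8S)$, where $\gamma$ combines the dynamic range and the signal to noise ratio. For the same model, with arbitrary coefficients and arbitrary perturbations, we determine the sharp minimax threshold on $MK$ and the exact exponent of the failure probability above it. A thresholding algorithm of nearly linear cost attains this exponent on a range that strictly contains the range of the earlier bound. The converse shows that, when $M$ is small compared with $S$, the variation of positive coefficients across sensors is exactly as harmful as Gaussian noise of equal energy. We also give a one-pass decoder that squares the earlier bound at every finite size.

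**Keywords:** Distributed compressed sensing, Support recovery, Thresholding, Error exponent, Stein kernel.

## 1. INTRODUCTION

Working in the joint sparsity model of Baron et al.,[1] Golbabaee and Vandergheynst[2] proved that Thresholding misses the common support of positive signals with probability

$$P_f\le N\exp\Big(-\frac{\gamma MK}{8S}\Big),\qquad \gamma=\frac{R^2\,\mathrm{SNR}}{1+\mathrm{SNR}},\tag{1}$$

where $R$ is a dynamic range. Later work settled the order of the number of measurements in related models. Park et al.[3] treated $M>S$, and Ramesh et al.[4] treated coefficients of arbitrary sign with $M<S$. Wang and Honorio[5] obtained the order $MK\asymp S\log N$ for independent subgaussian perturbations of a common vector, and left the constants open. Sharp constants are known in several regimes for a single vector with Gaussian matrix and Gaussian noise, both for exact recovery[6,7] and for approximate recovery.[8,9] However, these results do not give the best failure probability in the setting of (1), where the coefficients and the perturbations may be spread over the sensors in any way.

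In this paper we determine that probability up to a factor $N^{o(1)}$, together with the threshold below which every decoder fails. The governing parameter is $\gamma/(1-\gamma)$, so the gain over (1) is unbounded as $\gamma\to1$. The two terms of our threshold have the forms found for a single vector in [6] and [8]. To our knowledge, the exact exponent, its attainment for arbitrary distributed signals, and the converse for positive varying coefficients are new.

Several ingredients are borrowed. Estimating first and then testing each coordinate on the residual is the strategy of [7, 10], and our iteration is a form of iterative hard thresholding.[11] Our score is modelled on Catoni's influence function[12] and is analysed by Gallager's method.[13] That Gaussian performance can be attained under a power constraint alone is a theme of Lapidoth.[14] The converse adapts the Stein kernel representation of the score used by Ledoux, Nourdin and Peccati.[15]

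## 2. SIGNAL MODEL

Node $k$ records $y(k)=\Phi(k)x(k)+z(k)\in\mathbb R^M$. All entries of $\Phi(1),\dots,\Phi(K)$ are independent and uniform on $\pm1/\sqrt M$. The vectors $x(k)\ge0$ have a common support $\Lambda$ of known size $S$. The matrices $X$ and $Z$, with columns $x(k)$ and $z(k)$, are deterministic. With the definitions of [2],

$$a=\min_{i\in\Lambda}\frac1K\sum_kx_i(k),\qquad R^2=\frac{a^2KS}{\|X\|_F^2},\qquad \mathrm{SNR}=\frac{\|X\|_F^2}{\|Z\|_F^2}.$$

For $0<\gamma<1$, let $\mathcal C(\gamma)$ be the class of instances with $R^2\,\mathrm{SNR}/(1+\mathrm{SNR})\ge\gamma$. This is the class covered by (1). Let $\mathcal C(R,\mathrm{SNR})$ be the class with dynamic range at least $R$ and signal to noise ratio at least $\mathrm{SNR}$. The minimax failure probability over a class is

$$P^*(\mathcal C)=\inf_{\hat\Lambda}\ \sup_{(X,Z)\in\mathcal C}P(\hat\Lambda\ne\Lambda).$$

Put $n=MK$ and $\rho=\gamma/(1-\gamma)$. Stacking the measurements and multiplying by $\sqrt M$ gives

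$$Y_r=\sum_{i\in\Lambda}b_{ri}x_{ri}+\zeta_r,\qquad r=1,\dots,n,\tag{2}$$

where $B=(b_{ri})$ is a matrix of independent signs and $x_r$ is the signal of the node that owns row $r$. We write $b_i$ for the columns of $B$, $B_A$ for the columns indexed by $A$, and $g_A=\sum_{i\in A}b_i$. Every instance in $\mathcal C(\gamma)$ satisfies

$$\frac1n\sum_rx_{ri}\ge a\quad(i\in\Lambda),\qquad \frac1n\sum_r\big(\|x_r\|^2+\zeta_r^2\big)\le\frac{a^2S}{\gamma}.\tag{3}$$

Our upper bounds use only (3). Asymptotic statements refer to fixed $\gamma$ and $N\to\infty$ with

$$(\log N)^8\le S\le \frac N2,\qquad \frac{\log S}{\log N}\to\beta\in[0,1],\qquad \frac{MK}{2S\log N}\to\kappa\in(0,\infty).\tag{4}$$

An event is *negligible* if its probability is $O(N^{-c})$ for every $c$, uniformly over the class. Its complement holds *with overwhelming probability* (w.o.p.).

## 3. A CLASS OF ROBUST JOINT DECODING ALGORITHMS

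Thresholding ranks the columns by $\langle b_i,Y\rangle$. We replace the inner product by a score that limits the influence of each measurement. For $0<s\le1$ and $\lambda>0$, let

$$Q(u)=1-su+\tfrac12s(s+1)u^2>0,\qquad \ell(u)=-\frac1s\log Q(u),\qquad L(b,W)=\sum_r\ell(\lambda b_rW_r).$$

**Robust Thresholding**

1. Take $\lambda=\gamma/((1+s)S)$ and compute $L(b_i,Y/a)$ for every $i$.
2. Return the indices of the $S$ largest values.

**Iterated Thresholding**

This decoder does not need $a$. It uses $s=\min\{1,\sqrt{\kappa\rho}-1\}$, $\lambda=\rho/((1+s)S)$ and $\varepsilon=(\log N)^{-1/8}$, and we apply it only when $\kappa\rho>1$.

1. Obtain $\tilde Y$ from $Y$ by setting the $n_0=\lceil\varepsilon^4n\rceil$ entries of largest magnitude to zero. Put $q=\|\tilde Y\|/\sqrt{nS}$. Let $\mathcal G$ be the set of integer powers of $1+\varepsilon$ in $[\sqrt\gamma\,q/2,\ 2q]$.
2. Choose an initial set $A$ of size $S$ in one of two ways.
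   - *Fast start.* Take the indices of the $S$ largest values of $\langle b_i,\tilde Y\rangle$.
   - *Exhaustive start.* Among the pairs $(u,A)$ with $u\in\mathcal G$ that satisfy
   $$\|\tilde Y/u-g_U\|^2-\|\tilde Y/u-g_A\|^2\ge n|A\setminus U|-\varepsilon nS\quad\text{for all }U\subset A,\tag{5}$$
   take one with the largest $u$.
3. Repeat $\lceil\log_2S\rceil$ times: replace $A$ by the indices of the $S$ largest values of
$$f_i(A)=\max_{u\in\mathcal G}L\big(b_i,\ Y/u-g_{A\setminus\{i\}}\big).$$
4. Return $A$.

The decoder declares failure if a step cannot be carried out. Since $|\mathcal G|=O(1/\varepsilon)$, the version with the fast start uses $O(nN\log^2N)$ operations, which is nearly linear in the size of $B$.

## 4. MAIN RESULTS AND ANALYSIS

Put $D=\kappa\rho$ and

$$\kappa^*=\max\Big\{\frac{1-\beta}{\log(1+\rho)},\ \frac{(1+\sqrt\beta)^2}{\rho}\Big\},\qquad 
\mathcal E=\begin{cases}(\sqrt D-1)^2-\beta,&D\le4,\\ D/2-1-\beta,&D>4.\end{cases}$$

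**THEOREM 4.1.** *Assume (4), with any division of $MK$ into $M$ and $K$.*

*(a) If $\kappa<\kappa^*$, then $P^*(\mathcal C(\gamma))\to1$.*

*(b) If $\kappa>\kappa^*$, then $\mathcal E>0$ and*
$$P^*(\mathcal C(\gamma))=N^{-\mathcal E+o(1)}.$$
*Iterated Thresholding with the exhaustive start attains this bound. So does the version with the fast start if, in addition, $\kappa>(1-\beta)/\gamma$.*

**Corollary 1.** The sharp threshold for reliable recovery over $\mathcal C(\gamma)$ is

$$MK\sim2S\max\Big\{\frac{\log(N/S)}{\log\frac1{1-\gamma}},\ \frac{1-\gamma}{\gamma}\big(\sqrt{\log N}+\sqrt{\log S}\big)^2\Big\}.$$

Besides Hoeffding's inequality, we use three standard estimates. They are Theorems 2.8.1 and 4.6.1 of [16] and Kolmogorov's lower bound, Lemma 8.1 of [17].

**THEOREM 4.2.** *(a) For independent centred variables $\xi_r$ with subexponential norms at most $k_r$,*
$$P\Big(\Big|\sum_r\xi_r\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_r k_r^2},\frac t{\max_r k_r}\Big\}\Big).$$

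*(b) Let $v_1,\dots,v_m\in\mathbb R^d$ be independent, centred, isotropic and subgaussian, and let $t=\sqrt{(d+x)/m}$. With probability at least $1-2e^{-x}$, we have $\|m^{-1}\sum_j v_jv_j^T-I\|\le C\max(t,t^2)$, where $C$ depends only on the subgaussian norms.*

*(c) Let $b$ be a vector of independent signs. If $t\to\infty$ and $t\|w\|_\infty/\|w\|\to0$, then $P(\langle b,w\rangle\ge t\|w\|)\ge e^{-(1+o(1))t^2/2}$.*

The next lemma shows that the score is controlled by second moments alone.

**LEMMA 4.3.** *(a) If $j\notin\Lambda$ and $W$ is a function of $B_\Lambda$, then $\mathbb E[e^{L(b_j,W)}\mid B_\Lambda]\le1$.*

*(b) Let $i\in\Lambda$, and let $W$ have the form (2) with deterministic real coefficients $x'_r,\zeta'_r$. If $\sum_rx'_{ri}\ge n$ and $\sum_r(\|x'_r\|^2+\zeta_r'^2)\le nV$, then*
$$\mathbb Ee^{-sL(b_i,W)}\le\exp\big(-s\lambda n+\tfrac12s(s+1)\lambda^2nV\big).$$

*(c) For $b\in\{\pm1\}^n$ and $W,\Delta\in\mathbb R^n$,*
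$$|L(b,W+\Delta)-L(b,W)-\lambda\langle b,\Delta\rangle|\le C_s\lambda\|\Delta\|\Big(\Big[\sum_r\min(1,\lambda^2W_r^2)\Big]^{1/2}+\lambda\|\Delta\|\Big).$$

*Proof.* (a) It suffices to prove $e^{\ell(u)}+e^{\ell(-u)}\le2$ for $u\ge0$. Equality holds at $u=0$. With $k=1+1/s$, the derivative of the left side is
$$(1-ksu)Q(u)^{-k}-(1+ksu)Q(-u)^{-k}.$$
It is negative if $ksu\ge1$. Otherwise it is nonpositive because
$$\Big(\frac{Q(-u)}{Q(u)}\Big)^k\le\Big(\frac{1+su}{1-su}\Big)^k\le\frac{1+ksu}{1-ksu}.$$
The last step is $k\,\mathrm{artanh}(su)\le\mathrm{artanh}(ksu)$, which follows from convexity.

(b) By independence of the rows, the expectation equals
$$\prod_r\Big(1-s\lambda x'_{ri}+\tfrac12s(s+1)\lambda^2(\|x_r'\|^2+\zeta_r'^2)\Big).$$
Each factor is positive, and $1+t\le e^t$.

(c) The function $\ell'(u)=(1-(s+1)u)/Q(u)$ is bounded and Lipschitz, and $\ell'(0)=1$. Hence $|\ell'(u)-1|\le C_s\min(1,|u|)$. Apply the mean value theorem in each row and then Cauchy–Schwarz. ∎

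**LEMMA 4.4.** *Let $G\in\mathbb R^n$ have independent entries, each a sum of $m$ independent signs divided by $\sqrt m$. Fix $c,C>0$. As $m,n\to\infty$, uniformly over $\|w\|^2\le Cn$ and $c\le\vartheta\le1$,*
$$P(\|w-G\|^2\le\vartheta\|w\|^2)\le\vartheta^{n/2}e^{o(n)}.$$

*Proof.* Let $t=1/\vartheta-1$. By Markov's inequality the probability is at most $\prod_rF(w_r)$, where
$$F(x)=e^{t\vartheta x^2/2}\,\mathbb Ee^{-t(x-G_1)^2/2}.$$
The inequalities $(x-G_1)^2\ge2\vartheta x(x-G_1)-\vartheta^2x^2$ and $\mathbb Ee^{uG_1}\le e^{u^2/2}$ give $F\le1$ everywhere. For a standard Gaussian $G_1$ one has $F\equiv\sqrt\vartheta$. By the central limit theorem and equicontinuity, $F(x)=\sqrt\vartheta+o(1)$ uniformly in $|x|\le x_0$ and $\vartheta\in[c,1]$, for each fixed $x_0$. At most $Cn/x_0^2$ coordinates of $w$ exceed $x_0$ in magnitude. Since $x_0$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.1.** The lower bounds are the case $R=1$, $\mathrm{SNR}=\rho$ of Theorem 4.6 below. We prove the upper bound in four steps. The decoder is invariant under scaling by powers of $1+\varepsilon$, so we may assume $1\le a<1+\varepsilon$. Constants $c,C$ depend only on $\gamma,\kappa,\beta$.

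**1. The trimmed measurements are regular.** We claim that w.o.p., for all $T\subset\Lambda$,

$$\|\tilde Y\|^2\le\Big(\frac1\gamma+o(1)\Big)nS,\qquad \langle\tilde Y,g_T\rangle\ge n|T|-\frac{\varepsilon nS}4,\qquad \big|\|g_T\|^2-n|T|\big|\le\frac{\varepsilon nS}4.\tag{6}$$

Put $e_r=(\|x_r\|^2+\zeta_r^2)/S$, so that $\sum_r e_r\le(1+\varepsilon)^2n/\gamma$. Let $H$ consist of the $n_0$ rows with largest $e_r$, and let $Y^\circ$ be $Y$ with these rows set to zero. Outside $H$ we have $e_r\le C\varepsilon^{-4}$.

The variables $Y_r^2/S$, $Y_rg_{T,r}/S$ and $g_{T,r}^2/S$ have subexponential norms at most $Ce_r$, $C\sqrt{e_r}$ and $C$. By Theorem 4.2(a), each of $\|Y^\circ\|^2$, $\langle Y^\circ,g_T\rangle$ and $\|g_T\|^2$ is within $\varepsilon nS/8$ of its mean, except with probability $2e^{-c\varepsilon^6n}$. Since $\varepsilon^6n/S\to\infty$, this holds w.o.p. for all $T$ at once. As $\|\tilde Y\|\le\|Y^\circ\|$, the first and third claims follow.

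For the second claim, Cauchy–Schwarz gives
$$\mathbb E\langle Y^\circ,g_T\rangle\ge n|T|-S\sum_{r\in H}\sqrt{e_r}\ge n|T|-C\varepsilon^2nS.$$
The vector $\tilde Y-Y^\circ$ has norm $O(\sqrt{nS})$ and at most $2n_0$ nonzero entries. For a fixed set $J$ of $2n_0$ rows, $\mathbb E\exp(\sum_{r\in J}g_{T,r}^2/4S)\le2^{n_0}$. There are $e^{o(\varepsilon^3n)}$ pairs $(T,J)$, so w.o.p. all of them satisfy $\sum_{r\in J}g_{T,r}^2\le\varepsilon^3nS$. Thus $|\langle\tilde Y-Y^\circ,g_T\rangle|\le C\varepsilon^{3/2}nS$, which proves (6).

Taking $T=\Lambda$ in (6) gives $1-o(1)\le q\le\gamma^{-1/2}+o(1)$. Consequently $1\in\mathcal G$ and $\min\mathcal G\ge\sqrt\gamma/3$.

**2. The initial set is almost correct.** We show that, for each fixed $\delta>0$, w.o.p. $|A\setminus\Lambda|\le\delta S$. Condition on a value of $B_\Lambda$ for which (6) holds. Write $F=A\setminus\Lambda$ and $|F|=\mu S$, and suppose that $\mu\ge\delta$. With $\chi=(1-\beta)/\kappa$, the number of possible sets $F$ of this size is at most
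$$(eN/\mu S)^{\mu S}=\exp\big(n\mu\chi/2+o(n)\big).\tag{7}$$

For the fast start, choose $\chi<\chi'<\gamma$. By Hoeffding's inequality and (7), w.o.p. all such $F$ satisfy
$$\langle\tilde Y,g_F\rangle\le\|\tilde Y\|\sqrt{|F|\,n\mu\chi'}\le\big(\sqrt{\chi'/\gamma}+o(1)\big)\mu nS.$$
The selection rule and (6) require $\langle\tilde Y,g_F\rangle\ge\langle\tilde Y,g_{\Lambda\setminus A}\rangle\ge(\mu-\varepsilon/4)nS$. This is a contradiction for large $N$.

For the exhaustive start, choose $\chi<\chi'<\log(1+\rho)$. Expanding the squares and using (6) shows that $(1,\Lambda)$ satisfies (5). The selected pair therefore has $u\ge1$. Write $d_U=\|\tilde Y/u-g_U\|^2/(nS)$. Condition (5), applied to $U=\emptyset$ and to $U=A\cap\Lambda$, gives
$$d_A\le1/\rho+o(1),\qquad d_{A\cap\Lambda}-d_A\ge\mu-\varepsilon.$$
Apply Lemma 4.4 with $w=(\tilde Y/u-g_U)/\sqrt{|F|}$, $G=g_F/\sqrt{|F|}$ and $\vartheta=e^{-\mu\chi'}$. Take a union bound over $u\in\mathcal G$, $U\subset\Lambda$ and the sets counted in (7). It shows that w.o.p. $d_{A\cap\Lambda}\le e^{\mu\chi'}d_A$. By convexity,
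$$\mu-\varepsilon\le(e^{\mu\chi'}-1)d_A\le\mu(e^{\chi'}-1)(1/\rho+o(1)).$$
Since $e^{\chi'}-1<\rho$, this is again a contradiction.

**3. The statistics at the true support have a gap.** Fix $\eta>0$ and consider the event
$$\min_{i\in\Lambda}f_i(\Lambda)>\max_{j\notin\Lambda}f_j(\Lambda)+\eta\log N.\tag{8}$$
For $i\in\Lambda$ put $L_i=L(b_i,Y-g_{\Lambda\setminus\{i\}})$. When $1\in\mathcal G$ we have $f_i(\Lambda)\ge L_i$. By (3), Lemma 4.3(b) applies with
$$V=(1+\varepsilon)^2S/\gamma-(S-1)=(1+o(1))S/\rho.$$
It gives $\mathbb Ee^{-sL_i}\le N^{-sD/(1+s)+o(1)}$. By Lemma 4.3(a), Markov's inequality and $\min(1,x)\le x^s$,
$$P\Big(\max_{j\notin\Lambda}f_j(\Lambda)\ge L_i-\eta\log N\ \Big|\ B_\Lambda\Big)\le\big(|\mathcal G|N^{1+\eta}e^{-L_i}\big)^s.\tag{9}$$
Take expectations and sum over $i$. By the choice of $s$, the event (8) fails with probability at most
$$N^{\beta+s-sD/(1+s)+\eta+o(1)}=N^{-\mathcal E+\eta+o(1)}.$$

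**4. Each iteration halves the number of errors.** The sum $\sum_r\min(1,\lambda^2Y_r^2)$ has independent terms in $[0,1]$ and mean $O(\log N)$. By Chernoff's bound it is at most $C\log N$, except with probability $N^{-\mathcal E-1}$. Together with (6), this gives $\sum_r\min(1,\lambda^2W_r^2)\le C\log N$ for every $W=Y/u-g_{\Lambda\setminus\{i\}}$ with $u\in\mathcal G$ and $1\le i\le N$.

Let $\Gamma=B^TB/n-I$. By Theorem 4.2(b) with $x=5\delta S\log N$ and a union bound, w.o.p. every principal submatrix of $\Gamma$ of size at most $4\delta S$ has norm at most $C\sqrt\delta$.

Assume these events and (8). Let $A$ be any set of size $S$ with $m=|A\setminus\Lambda|\le\delta S$, and put $v=1_\Lambda-1_A$. Passing from $f_i(\Lambda)$ to $f_i(A)$ changes the residual by $\Delta=Bv-v_ib_i$. Here $\|\Delta\|^2\le C\delta nS$ and $\langle b_i,\Delta\rangle=n(\Gamma v)_i$. Lemma 4.3(c) yields
$$|f_i(A)-f_i(\Lambda)|\le C\big(|(\Gamma v)_i|+\sqrt\delta\big)\log N\quad\text{for all }i.$$

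Let $A'$ be the next iterate, and take $\delta$ small in terms of $\eta$. By (8), every pair $i\in\Lambda\setminus A'$, $j\in A'\setminus\Lambda$ satisfies $(\Gamma v)_i^2+(\Gamma v)_j^2\ge c\eta^2$. Suppose that $m\ge1$ and $|A'\setminus\Lambda|>m/2$. Choose $\lfloor m/2\rfloor+1$ disjoint such pairs. Together with the support of $v$ they involve at most $4m$ indices, so
$$c\eta^2m/2\le C\delta\|v\|^2=2C\delta m.$$
This is false for small $\delta$. Hence $|A'\setminus\Lambda|\le m/2$. If $m=0$, then (8) gives $A'=\Lambda$.

By Step 2 the algorithm therefore returns $\Lambda$, except with probability $N^{-\mathcal E+\eta+o(1)}$. Since $\eta$ is arbitrary, the upper bound follows. ∎

The same score improves (1) without any asymptotic assumption.

**THEOREM 4.5.** *For all $N,S,M,K$, all $0<s\le1$ and every instance in $\mathcal C(\gamma)$, Robust Thresholding satisfies*
$$P_f\le S(N-S)^s\exp\Big(-\frac{s}{1+s}\,\frac{\gamma MK}{2S}\Big).$$

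**Corollary 2.** With $s=1$, the failure probability is at most one quarter of the square of the right side of (1).

**Proof of Theorem 4.5.** Put $L_i=L(b_i,Y/a)$. As in (9), Lemma 4.3(a) gives $P_f\le(N-S)^s\sum_{i\in\Lambda}\mathbb Ee^{-sL_i}$. Apply Lemma 4.3(b) with $V=S/\gamma$. The corollary follows from $S(N-S)\le N^2/4$. ∎

We turn to the converse. When $M$ is small compared with $S$, it holds for each pair $(R,\mathrm{SNR})$ separately, including the noiseless case.

**THEOREM 4.6.** *Fix $R\in(0,1]$ and $\mathrm{SNR}\in(0,\infty]$ with $\gamma=R^2/(1+1/\mathrm{SNR})<1$, and assume (4). If $R<1$, assume also that $M=o(S)$. If $\mathrm{SNR}=\infty$, assume that $M=o(S/\log^4N)$. Then $P^*(\mathcal C(R,\mathrm{SNR}))$ tends to $1$ for $\kappa<\kappa^*$, and is at least $N^{-\mathcal E-o(1)}$ for $\kappa>\kappa^*$.*

The proof lets a few positive coefficients fluctuate across the nodes so as to imitate Gaussian noise. The imitation must preserve likelihood ratios outside a negligible event, and we measure it with the following notion.

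**DEFINITION 4.7.** *A centred variable $\xi$ has Stein kernel $\tau\ge0$ if $\mathbb E[\xi F(\xi)]=\mathbb E[\tau(\xi)F'(\xi)]$ for all smooth $F$. In particular, $\mathbb E\tau(\xi)=\mathrm{Var}\,\xi$.*

If $U$ has the Beta$(\alpha_1,\alpha_2)$ law, integration by parts shows that $U-\mathbb EU$ has kernel $U(1-U)/(\alpha_1+\alpha_2)$. By scaling, for any prescribed positive variance there is a bounded centred $\xi>-2$ with a bounded kernel.

Fix such a law and a set $V$ of $\lfloor\delta S\rfloor$ indices, where $\delta>0$ is fixed. Let $c_{ik}$ be $b_i$ with the rows outside node $k$ set to zero. Define
$$w=\sum_{i\in V}\sum_{k=1}^K\xi_{ik}c_{ik}+G,\qquad G\sim\mathcal N(0,\sigma_0^2I_n),\tag{10}$$
where the $\xi_{ik}$ are copies of $\xi$, independent of each other and of $G$ and $B$. Put $\sigma^2=|V|\,\mathrm{Var}\,\xi+\sigma_0^2$ and $\theta=\sigma_0^2/\sigma^2$. Let $p$ be the density of $w$ given $B_V$, let $p_0$ be the $\mathcal N(0,\sigma^2I_n)$ density, and let $\varphi=\log(p/p_0)$.

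**LEMMA 4.8.** *Assume (4), $\sigma^2\asymp S$ and $M+\theta^{-1}\log N=o(\theta^2S)$. Then $\mathbb E\varphi(w)=o(n)$. Moreover, for each fixed $\eta>0$, the event $|\varphi(w+h)-\varphi(w)|>\eta\log N$ is negligible, uniformly over deterministic $h\in[-2,2]^n$.*

*Proof.* Put $\Sigma=\sigma_0^2I+\sum_{i,k}\tau(\xi_{ik})c_{ik}c_{ik}^T$ and $\Xi=\Sigma/\sigma^2-I$. Condition on $B_V$, and let $F$ be smooth with compact support. Definition 4.7 and integration by parts give
$$\mathbb E[wF(w)]=\mathbb E[\Sigma\nabla F(w)]=-\sigma^2\,\mathbb E[F(w)\nabla\log p(w)]+\frac{\sigma^2}{\sigma_0^2}\,\mathbb E[F(w)\,\Xi G].$$
Therefore
$$\nabla\varphi(w)=\sigma_0^{-2}\,\mathbb E[\Xi G\mid w,B_V].\tag{11}$$

Now remove the conditioning. The matrix $\Sigma-\sigma_0^2I$ is block diagonal. Each of its $K$ blocks is a sum of $|V|$ outer products of independent subgaussian vectors with covariance $(\mathrm{Var}\,\xi)I_M$. Let $m=\lceil\theta^{-1}\log N\rceil$. Theorem 4.2(b), a union bound over the $K\le N^2$ blocks, and integration of the tail give
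$$(\mathbb E\|\Xi\|^{2m})^{1/2m}=O\big(\sqrt{(M+m)/S}\big)=o(\theta).$$

The Gaussian logarithmic Sobolev inequality[18] states that $\int p\varphi\le(\sigma^2/2)\int p\|\nabla\varphi\|^2$. With (11), it gives $\mathbb E\varphi(w)\le n\,\mathbb E\|\Xi\|^2/(2\theta)=o(n)$.

For the second claim, note that $\|h\|^2/\sigma_0^2=O(m)$ and that $G$ is independent of $\Xi$. By (11) and Jensen's inequality,
$$\|\langle h,\nabla\varphi(w)\rangle\|_{L^{2m}}\le\sqrt{2m}\,\frac{\|h\|}{\sigma_0}\,o(\theta)=o(\log N).$$
For $0\le t\le1$, the density of $G+th$ relative to $G$ has second moment $\exp(t^2\|h\|^2/\sigma_0^2)=e^{O(m)}$. By Cauchy–Schwarz, $\|\langle h,\nabla\varphi(w+th)\rangle\|_{L^m}=o(\log N)$ uniformly in $t$. Integrate over $t$ and apply Markov's inequality. The probability in question is at most $(o(1))^m$, and $m\ge\log N$. ∎

**Proof of Theorem 4.6.** We proceed in three steps.

**1. A prior on the class.** Let $v=R^{-2}-1$ and fix a small $\delta>0$. Take fixed disjoint index sets $V$ and $V'$. The set $V$ has size $\lfloor\delta S\rfloor$ if $R<1$ and is empty otherwise. The set $V'$ has that size if $\mathrm{SNR}=\infty$ and is empty otherwise. Let $\Lambda=V\cup V'\cup\Lambda_1$, where $\Lambda_1$ is a uniform subset of the remaining indices of size $S_1=S-|V|-|V'|$. Independently of the matrices, draw the instance as follows.

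- On $\Lambda_1$, let $x_i(k)=1$.
- On $V$, let $x_i(k)=2+\xi_{ik}$, with $\xi$ as above and $\mathrm{Var}\,\xi=(v-7\delta)/\delta$.
- On $V'$, let the $x_i(k)$ be independent $\mathcal N(2,1/\log^2N)$ variables.
- Let the $\zeta_r$ be independent $\mathcal N(0,\nu S)$ variables, where $\nu=(1+v-8\delta)/\mathrm{SNR}$.

If $R<1$, then $K/\log N\to\infty$. Hoeffding's inequality and Gaussian concentration show that w.o.p. all these coefficients are positive, $a=1$, and
$$1+v-5\delta\le\frac{\|X\|_F^2}{KS}\le1+v,\qquad\frac{\|Z\|_F^2}{KS}=\nu+o(1).$$
Thus the instance lies in $\mathcal C(R,\mathrm{SNR})$ w.o.p., and it suffices to bound the Bayes error from below.

If $\mathrm{SNR}<\infty$, put $G=\zeta$ and $\sigma_0^2=\nu S$. Otherwise put $\sigma_0^2=\delta S/(2\log^2N)$. In that case, given $B_{V'}$, the fluctuations on $V'$ contribute a Gaussian vector whose covariance is w.o.p. at least $\sigma_0^2I$, by Theorem 4.2(b). Write this vector as a sum of $G\sim\mathcal N(0,\sigma_0^2I)$ and an independent Gaussian vector, and reveal the latter to the decoder.

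After subtracting the known terms, the decoder observes
$$Y'=g_{\Lambda_1}+w,$$
with $w$ as in (10). Here $S/\sigma^2\to\rho'$, and as $\delta\to0$,
$$1/\rho'\to v+(1+v)/\mathrm{SNR}=1/\rho.$$
If $R=1$, then $\varphi\equiv0$. Otherwise $\theta\asymp1$ in the noisy case and $\theta\asymp\log^{-2}N$ in the noiseless case, so Lemma 4.8 applies.

With probability tending to one,
$$\|w\|^2\sim n\sigma^2,\qquad\|Y'\|^2\sim n(\sigma^2+S_1),\qquad\|w\|_\infty\le\sigma\log N.\tag{12}$$
The first two relations follow from Chebyshev's inequality over the independent nodes, or over the independent rows if $R=1$. The third holds because each $w_r/\sigma$ is subgaussian.

**2. The first term of $\kappa^*$.** Let $\mathcal M$ be the number of choices of $\Lambda_1$, so that
$$\log\mathcal M\ge(1-2\delta)(1-\beta-o(1))S\log N.$$
Let $p_1$ be the $\mathcal N(0,(\sigma^2+S_1)I)$ density. Summing over the disjoint decision regions shows that, for any $\eta>0$, every decoder succeeds with probability at most
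$$P\Big(\log\frac{p(w)}{p_1(Y')}>\log\mathcal M-\eta n\Big)+e^{-\eta n}.$$

Since $\mathbb Ee^{-\varphi(w)}=1$, the negative part of $\varphi(w)$ has mean at most $1$. Lemma 4.8 then gives $\mathbb E|\varphi(w)|=o(n)$. With (12), in probability,
$$\log\frac{p(w)}{p_1(Y')}=\frac n2\log\Big(1+\frac{S_1}{\sigma^2}\Big)+o(n)\le\big(\kappa\log(1+\rho')+o(1)\big)S\log N.$$
If $\kappa\log(1+\rho)<1-\beta$, then for small $\delta$ and $\eta$ the success probability tends to zero.

**3. The second term and the exponent.** The Bayes decoder maximizes $p(Y'-g_A)$. It fails if $p(w+b_i-b_j)>p(w)$ for some $i\in\Lambda_1$ and $j\notin\Lambda$. These columns are independent of $(w,B_V)$. Hence, for every fixed $\eta>0$, w.o.p. all such pairs satisfy
$$|\varphi(w+b_i-b_j)-\varphi(w)|\le\eta\log N,\qquad|\langle b_i,b_j\rangle|\le\sqrt n\log N.$$

Put $D'=\kappa\rho'$ and $\psi_i=\langle w,b_i\rangle/(\|w\|\sqrt{2\log N})$. On these events and (12),
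$$\log\frac{p_0(w+b_i-b_j)}{p_0(w)}=2\sqrt{D'}\log N\,\Big[(1+o(1))(\psi_j-\psi_i)-\sqrt{D'}+o(1)\Big].$$
Fix $x,y\ge0$ with $x+y>\sqrt{D'}$, and take $\eta$ small. Outside a negligible event, the decoder fails whenever (12) holds, some $j\notin\Lambda$ has $\psi_j\ge x$, and some $i\in\Lambda_1$ has $\psi_i\le-y$.

Condition on $(\Lambda_1,B_V,w)$ with $w$ satisfying the first and third relations of (12). These are the only ones used in this step. The $\psi_i$ are then independent and symmetric. Theorem 4.2(c) gives $P(\psi_i\ge x)\ge N^{-x^2-o(1)}$, and $P(\psi_i\ge0)\ge1/2$.

If $\sqrt D<1+\sqrt\beta$, then for small $\delta$ we may choose $x<1$ and $y<\sqrt\beta$, or $y=0$ when $\beta=0$. Both required indices exist with probability tending to one. With Step 2, this settles the case $\kappa<\kappa^*$.

If $\sqrt D>1+\sqrt\beta$, fix $\eta'>0$ and choose $x=\max(1,\sqrt D/2)$ and $y=\sqrt D-x+\eta'$. For small $\delta$ we have $x+y>\sqrt{D'}$. Since $x\ge1$ and $y>\sqrt\beta$, the failure probability is at least
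$$N^{(1-x^2)+(\beta-y^2)-o(1)}.$$
As $\eta'\to0$, the exponent tends to $-\mathcal E$. ∎

## 5. DISCUSSION

In the regime (4), the bound (1) requires $\kappa>4/\gamma$ and has exponent $\gamma\kappa/4-1$. Throughout that range $D>4$, and the fast decoder attains the optimal exponent $\rho\kappa/2-1-\beta$. The slope in $\kappa$ is larger by the factor $2/(1-\gamma)$. For example, take $\gamma=10/11$ and $S=\sqrt N$. Then (1) needs $\kappa>4.4$, the fast decoder needs $\kappa>0.55$, and $\kappa^*\approx0.29$. At $\kappa=4.4$, where (1) gives no decay, the minimax failure probability is $N^{-20.5+o(1)}$.

The plain correlation statistic cannot attain the optimal exponent, even with perfect cancellation of the other active columns. Take $M=1$, no noise, $x(1)=\sqrt{n/\rho}\,1_\Lambda$ and $x(k)=1_\Lambda$ for $k\ge2$. This instance lies in $\mathcal C(\gamma)$. Fix $i\in\Lambda$ and $j\notin\Lambda$. With or without cancellation, the nodes $k\ge2$ contribute $(1+o(1))n$, in probability, to the difference of the two correlations. Node 1 reverses the order if $b_{1i}=-1$, $b_{1j}=1$ and $g_{\Lambda,1}\ge(1+\eta)\sqrt{n\rho}/2$. By Theorem 4.2(c), the failure probability is at least $N^{-D/4-o(1)}$. For large $D$, a single dominant sensor thus costs about half of the exponent.

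The fast decoder is optimal for every $\kappa>\kappa^*$ when $\gamma\le2\sqrt\beta/(1+\sqrt\beta)$. For larger $\gamma$, we reach the window $\kappa^*<\kappa\le(1-\beta)/\gamma$ only by exhaustive search. Two other cases remain open here: the boundary $\kappa=\kappa^*$, and the exact exponent of the smaller class $\mathcal C(R,\mathrm{SNR})$ when $R<1$ and $M$ exceeds the range of Theorem 4.6. In the latter case our upper bound still holds, but a decoder may gain by suppressing part of the variation within each node.
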